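# Limits of G-Estimation for Policies Associated With Causal Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequentially randomized trial, G-estimation recovers an optimal policy from a model for treatment contrasts alone. Nabi, Kanki and Shpitser (2018) apply G-estimation to single-stage policies that hold a mediator, such as adherence, at its level under a reference treatment, and they leave the longitudinal case open. We determine exactly what a longitudinal version without nuisance models requires. Patients must be compared in blocks that share their baseline characteristics. With $K$ stages and binary variables, the necessary and sufficient block size is $4^K-1$, whereas two patients always suffice for ordinary policies. Blocks of this size identify the optimal policy even if the shared characteristics are hidden and confound every variable. With one patient fewer, and with all treatments randomized, a single data distribution can be compatible with almost the entire range of the first-stage contrast. The same number determines the minimax rate when baseline variables are observed and discrete. An explicit example shows that exponentially large blocks remain necessary when every stagewise mediator weight is close to one.

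## 1 INTRODUCTION

Choosing a treatment requires knowing how outcomes differ between treatments. These differences may be simple even when prognosis and adherence depend on a patient's background in complicated ways. Structural nested mean models (SNMMs) take advantage of this by restricting only the differences, which are called *blips* [5, 10]. When treatment probabilities are known, G-estimation of the blips needs no other model.

Nabi, Kanki and Shpitser [6] study policies that optimize only part of a treatment's effect. Their example is an HIV cohort, where one seeks the best sequence of drugs had adherence behaved as it does under a reference drug. They identify the value of such *path-specific policies* for any number of stages. Their G-estimator, based on [13], covers one stage and uses mediator and outcome models. They pose its longitudinal extension as an open problem.

Later methods also rely on nuisance functions. Ou, He and Nabi [8] give efficient, multiply robust estimators of longitudinal path-specific means, whose guarantees require some of the mediator or outcome nuisance functions to be estimated consistently. Dolmatov et al. [2] give a doubly robust G-estimator for individualized regimes with mediators, which requires one of two sets of working models to be correct.

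We ask how far such models can be dispensed with. Suppose that the blips are the same in every baseline stratum, and that everything else varies arbitrarily between strata. A stratum might be a clinic, a family, or a combination of diagnosis codes. We show that the blips are identified from blocks of $k$ patients per stratum if and only if

$$
k\ \ge\ D_K:=(1+r)\sum_{j=0}^{K-1}(rs)^j, \tag{1}
$$

where each mediator takes $r$ values and each intermediate outcome takes $s$ values. For binary variables, $D_K=4^K-1$. Thus triplets identify a homogeneous natural direct effect with a binary mediator, and twins do not. The two-stage analysis in [6] has $r=4$ and $s=2$, which gives $D_2=45$ for binary treatments.

The closest statistical result we know is due to Zeng et al. [16]. They estimate a homogeneous total effect of one treatment, with $d$ strata and $n$ patients, with mean squared error of order $1/n+d/n^2$. For path-specific blips we obtain $1/n+d^{D_K-1}/n^{D_K}$, with a matching lower bound that holds even in a randomized trial.

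Our formulation follows the incidental parameter problem [7] and the model-free viewpoint of Robins and Ritov [11]. Eliminating stratum effects through moment restrictions is known as functional differencing [1]. Hierarchical causal models [14] use replication within units to remove confounding, with identification studied for infinitely many replicates. Our lower bounds use the familiar duality between polynomials and matched moments [15]. The main new step is an exact degree bound for the polynomials involved (Lemma 2).

Section 2 sets up the model, and Section 3 recalls the situation for ordinary policies. Section 4 gives the threshold and the minimax rate. Section 5 gives the explicit example, and Section 6 concludes. Proofs are in the Appendix.

## 2 NOTATIONS AND PRELIMINARIES

A patient's record is $O=(A_1,M_1,W_1,\dots,A_K,M_K,W_K)$. Treatments $A_i$ are binary, with reference level $0$. Mediators $M_i$ take $r\ge2$ values, and intermediate outcomes $W_i$, $i<K$, take $s\ge2$ values. The final outcome $Y=W_K$ is binary. Let $H_i$ be the part of the record preceding $A_i$, and let $X_i$ be $H_i$ with the treatments removed. We write $\bar A_i=(A_1,\dots,A_i)$, $t^+=\max(t,0)$ and $D=D_K$.

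Baseline information is denoted by $Z$ and is kept out of $H_i$, so $H_1$ is empty. Given $Z=z$, we assume the causal model of [6], with a strictly positive record distribution $P_z$. This is the functional model of the complete DAG on $O$, with an optional hidden common cause of the $W_i$. Every positive distribution of $O$ arises from such a model.

### Path-Specific Blips

By Theorems 1–3 of [6], the response to a path-specific policy under a law $P$ is obtained as follows. Treatments follow the policy, $M_i$ is drawn from $P(M_i\mid \bar A_i=\bar0,X_i)$, and $W_i$ is drawn from $P(W_i\mid H_i,A_i,M_i)$. The optimal policy is given by backwards induction. Put $V_{K+1}=Y$. For a history $h$ with treatment-free part $x$, put

$$
\begin{aligned}
Q_i(h,a)&=\sum_{m,w}P(m\mid \bar A_i=\bar0,x)\,P(w\mid h,a,m)\,V_{i+1}(h,a,m,w),\\
V_i(h)&=\max_aQ_i(h,a),\qquad \gamma_i^P(h)=Q_i(h,1)-Q_i(h,0).
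\end{aligned} \tag{2}
$$

For $K=1$, $\gamma_1^P$ is the natural direct effect modeled in [6, 13].

The *path-specific SNMM* that we study says that $Z$ does not modify the blips:

$$
\gamma_i^{P_z}(h)=\psi_i(h)\qquad\text{for all }z,i,h. \tag{3}
$$

The finite vector $\psi=(\psi_i(h))$ is unknown, and $P_z$ is otherwise unrestricted. The policy $\mathbb I\{\psi_i(H_i)>0\}$ is optimal in every stratum. The *regret* of a policy is the optimal path-specific value minus its own.

### Blocks

A *block of size $k$* is generated by drawing $Z$ from an arbitrary distribution and then drawing $k$ independent records from $P_Z$. Only the records are observed. We say that $\psi$ is *identified at size $k$* if any two models satisfying (3) with the same block distribution have the same $\psi$.

Unlike the hidden variable allowed in [6], $Z$ may affect treatments and mediators. We return to observed $Z$ in Theorem 3.

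## 3 G-ESTIMATION OF OVERALL POLICIES

For ordinary, or *overall*, policies, replace the mediator distribution in (2) by $P(m\mid h,a)$ and impose (3) on the resulting blips. Following Robins [10], let

$$
G_i=Y-A_i\psi_i(H_i)+\sum_{j>i}\{\psi_j(H_j)^+-A_j\psi_j(H_j)\}.
$$

The $j$th summand equals $V_j(H_j)-Q_j(H_j,A_j)$. Telescoping gives $\mathbb E[G_i\mid Z,H_i,A_i]=Q_i(H_i,0)$, which does not involve $A_i$. If treatments are fair coins, then

$$
\mathbb E\big[\mathbb I\{H_i=h\}(A_i-\tfrac12)G_i\big]=0.
$$

If treatment probabilities are unknown and depend on $Z$, two patients from the same block satisfy

$$
\mathbb E\big[\mathbb I\{H_i=H_i'=h\}(A_i-A_i')(G_i-G_i')\big]=0.
$$

By positivity, either system can be solved backwards for $\psi$. So for every $K$, one patient per block suffices in a trial, and two suffice in an observational study.

## 4 G-ESTIMATION OF PATH-SPECIFIC POLICIES

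Arrange the initial segments of $(m_1,w_1,\dots,m_K,y)$ in a rooted tree, and write $vc$ for the child obtained by appending $c$ to $v$. An internal node is an *$M$-node* if the next variable is a mediator, and a *$W$-node* otherwise. There are $(rs)^j$ nodes of length $2j$ and $r(rs)^j$ nodes of length $2j+1$, for $0\le j<K$. Hence $D$ is the number of internal nodes.

### Estimating Equations By Splicing

Consider first $K=1$ and $r=2$. One could compare a treated and an untreated patient whenever their adherence agrees. However, this selects adherence values with probability proportional to $P_z(m\mid A_1=0)P_z(m\mid A_1=1)$, whereas (2) requires $P_z(m\mid A_1=0)$.

Now take one untreated patient and two treated patients, one at each adherence level. A match exists whatever the untreated patient does, so the selection disappears.

In general we assemble an artificial record from pieces of real ones, as is done in batch reinforcement learning [3]. Fix a stage $i$, a history $h=(\bar a_{i-1},x)$ and an action $a$, and set $\bar a=(\bar a_{i-1},a,0,\dots,0)$. Before looking at the data, assign a different patient to each internal node $v$ at or below $x$. This patient is *in position* if both of the following hold:

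1. The patient's treatment-free record begins with $v$.
2. The treatments preceding the next variable are all zero, if $v$ is an $M$-node, or agree with $\bar a$, if $v$ is a $W$-node.

When all patients are in position, start at $x$ and repeatedly append the next value recorded for the patient assigned to the current node. Together with $\bar a$, this produces a complete record $T^a$.

For $i\ge2$, we build $T^0$ and $T^1$ from disjoint sets of patients. This uses $2D_{K-i+1}\le D$ patients, because $D_K=1+r+rsD_{K-1}$.

For $i=1$, building $T^1$ uses all $D$ patients. We build $T^0$ by reusing the patients at the $M$-nodes, reading both the next mediator and the next outcome from each.

Let $J_{i,h}$ indicate that all the patients used are in position. Define

$$
Y_i^\psi(O)=Y+\sum_{j>i}\psi_j(H_j)^+ .
$$

We say that a model has *margin* $\delta$ if, under every $P_z$, each variable takes each value with probability at least $\delta$ given any past.

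**Theorem 1.** *Under (3), blocks of size $D$ satisfy*

$$
\mathbb E\Big[J_{i,h}\big\{Y_i^\psi(T^1)-Y_i^\psi(T^0)-\psi_i(h)\big\}\,\Big|\,Z\Big]=0
\qquad\text{for all }i,h. \tag{4}
$$

*These equations identify $\psi$. Under margin $\delta$, there is an estimator based on $B$ independent blocks with $\mathbb E\|\hat\psi-\psi\|_\infty\le CB^{-1/2}$. The bound holds conditionally on any values of $Z$ in the blocks, and $C$ depends only on $K,r,s,\delta$.*

No treatment, mediator or outcome model appears in (4).

### Smaller Blocks Can Be Uninformative

The record $T^1$ reads values from at most $2K$ patients, so one might expect a much smaller block to suffice. In fact no patient can be removed.

**Theorem 2.** *Let $k<D$ and $0<\varepsilon<1/2$. There is a single distribution of blocks of size $k$ with the following properties.*

1. *For every $t\in[-\frac12+\varepsilon,\frac12-\varepsilon]$, it is generated by a model satisfying (3) with $\psi_1=t$ and $\psi_2=\dots=\psi_K=0$. In this model $Z$ takes finitely many values and all treatments are fair coins.*
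2. *The record of any one patient is uniformly distributed.*

*Consequently, $\psi$ is identified at size $k$ if and only if $k\ge D$.*

In these models $Q_1(0)=1/2$, so $|\psi_1|<1/2$ is known without any data. The blocks leave almost all of that interval possible. Comparing its two endpoints shows that every learning procedure has worst-case expected regret at least $1/4-\varepsilon/2$, however many blocks it sees. The second property shows that the difficulty is invisible to overlap diagnostics computed from pooled records.

The growth with $K$ comes from the edges $A_i\to M_j$, $j>i$, in the graph of [6]. Suppose these edges are absent and treatments are fair coins. Patients whose later treatments are all zero then follow the later transitions in (2) without any splicing. The single-stage comparison, applied to $Y_i^\psi$ among such patients with $H_i=h$, needs only $r+1$ patients.

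### Minimax Rates With Observed Baseline Variables

We now return to the sampling scheme of [6]. There are $n$ independent patients, and $Z=W_0$ is observed. Let $\mathcal M(d,\delta)$ consist of the models satisfying (3), with margin $\delta$, in which $Z$ has an arbitrary distribution on $\{1,\dots,d\}$. Procedures may use auxiliary randomness.

**Theorem 3.** *Fix $K,r,s$ and $0<\delta<1/\max(r,s)$. Over $\mathcal M(d,\delta)$, the minimax value of $\mathbb E\|\hat\psi-\psi\|_\infty$ and the minimax expected regret are both of order*

$$
\min\left\{1,\ \frac1{\sqrt n}+\sqrt{\frac{d^{\,D-1}}{n^{D}}}\right\},
$$

*with constants independent of $n$ and $d$. The lower bounds hold even if $Z$ is known to be uniform and all treatments are known to be fair coins.*

Thus uniformly consistent learning is possible exactly when $n/d^{\,1-1/D}\to\infty$. For binary variables, the critical sample sizes for one, two and three stages are $d^{2/3}$, $d^{14/15}$ and $d^{62/63}$. In a trial satisfying the overall SNMM, the equations of Section 3 do not involve $Z$ at all.

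## 5 AN EXAMPLE WITH NEARLY CONSTANT WEIGHTS

The proof of Theorem 2 is not constructive, and it allows very small probabilities within strata. We now give an explicit example in which the stagewise weights

$$
\frac{P_z(M_i\mid\bar A_i=\bar0,X_i)}{P_z(M_i\mid H_i,A_i)}
$$

used for Q-learning in [6] are all close to one.

**Theorem 4.** *Let $r=s=2$, $0<\beta\le1/4$ and $0<\varepsilon<1$. Suppose that*

$$
1\le k\le\frac{\varepsilon}{16}\,e^{\beta^2K}.
$$

*There are two models satisfying (3) with the same distribution of blocks of size $k$ and the following properties. Treatments are fair coins. Under every $P_z$, the conditional probabilities of each variable given its past lie in $[\frac12-\beta,\frac12+\beta]$. The later blips vanish, and the first-stage blips are $t$ and $-t$, where $t\ge(1-\varepsilon)\beta$.*

Here again $Q_1(0)=1/2$, so $\beta$ is the largest possible value of $|\psi_1|$.

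The example also explains the size of our constants. The proofs of Theorems 1 and 3 give constants that are doubly exponential in $K$, because all patients must be in position at once. Such growth cannot be avoided.

To see this, take $k\ge3$ as in Theorem 4, let $n=d=2^k$, and let $Z$ be uniform and observed. Draw the law of each stratum independently from the mixing distribution of one of the two models. The probability that some stratum contains more than $k$ patients is at most $2^k/(k+1)!\le1/2$. Outside this event, the two data distributions agree. The minimax error is therefore at least $t/4$, although the rate in Theorem 3 is at most $2^{1-k/2}$ and $k$ may be exponential in $K$.

## 6 CONCLUSIONS

Path-specific G-estimation extends to any number of stages without nuisance models, provided that the estimating equations involve one patient for each internal node of the history tree. No method identifies the blips from fewer, and randomizing treatment does not lower the threshold.

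The lower bounds use a free first-stage blip and unrestricted variation between strata. They do not apply when blip parameters are shared across stages, or when nuisance functions can be estimated as in [6, 8]. They show that some restriction of this kind, or on the graph, is needed for a practical longitudinal G-estimator. Finding the exact threshold under Markov restrictions on the transitions remains open.

## Appendix

Appendix A proves the degree bound behind Theorems 2 and 3. Appendix B proves the four theorems.

### A: A Degree Bound For Block Statistics

We use the following family of record distributions. All treatments are fair coins, and $A_2,\dots,A_K$ affect nothing. At an internal node $v$, the next variable has a positive distribution $p_v$ if $A_1=1$, and $q_v$ if $A_1=0$. We call these distributions *kernels*. Nodes of length $2K-1$ are called *terminal*, and at these nodes we fix $q_v=(\frac12,\frac12)$. Let $\kappa$ collect all the other kernels. It ranges over a product of open simplices, and polynomials in $\kappa$ are understood in affine coordinates on these simplices.

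In this family $\gamma_2=\dots=\gamma_K=0$ and $Q_1(0)=1/2$. Consider the walk down the tree that uses $q_v$ at $M$-nodes and $p_v$ at $W$-nodes. By (2), the first-stage blip is the polynomial

$$
\theta(\kappa)=\Pr(\text{the walk ends with }y=1)-\tfrac12 .
$$

Call the kernels of this walk *used*, and the remaining kernels *idle*. Put $S_t=\{\kappa:\theta(\kappa)=t\}$. Every mixture over $S_t$ satisfies (3) with $\psi=(t,0,\dots,0)$.

Let $\tau_t$ add $t$ to $p_v(1)$, and subtract it from $p_v(0)$, at every terminal node. Then

$$
\theta(\tau_t\kappa)=\theta(\kappa)+t. \tag{5}
$$

**Lemma 1.** *Let $v$ be an internal node and $0<\varepsilon<1/2$. There is a nonempty open set $\Omega_v$ of values of the used kernels other than the one at $v$ with the following property. At each point of $\Omega_v$, and for each $|t|\le\frac12-\varepsilon$, some positive choice of the used kernel at $v$ gives $\theta=t$.*

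*Proof.* Choose distinct children $vc_0$ and $vc_1$, with $c_y=y$ if $v$ is terminal. Define $\Omega_v$ by requiring each of the following probabilities to exceed $1-\varepsilon/2$:

- the probability that the walk reaches $v$;
- the probability that the walk started at $vc_0$ ends with $y=0$;
- the probability that the walk started at $vc_1$ ends with $y=1$.

These are open conditions on disjoint sets of kernels, and each can be met. When the kernel at $v$ is close enough to a point mass at $c_0$, we have $\theta<-\frac12+\varepsilon$. When it is close enough to a point mass at $c_1$, we have $\theta>\frac12-\varepsilon$. Continuity gives every value in between. ∎

Let $\mathcal P_k$ be the vector space of functions $\kappa\mapsto\mathbb E_\kappa\, g(O^1,\dots,O^k)$, where the records are independent and $g$ is arbitrary.

**Lemma 2.** *Let $k<D$ and $t_1,\dots,t_N\in(-\frac12,\frac12)$, not necessarily distinct. Suppose that $F_1,\dots,F_N\in\mathcal P_k$, that $F_l\ge0$ on $S_{t_l}$ for each $l$, and that $\sum_lF_l\equiv0$. Then every $F_l$ is identically zero.*

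*Proof.* We show that each nonroot internal node forces one more common factor on the $F_l$.

**Step 1: a monomial basis.** A *$p$-path probability* is the product of the $p$-kernel entries along a path from the root to a leaf. A *$q$-path probability* is defined in the same way, for paths ending at terminal nodes. Every member of $\mathcal P_k$ is a linear combination of products of $k$ path probabilities.

The path probabilities of each kind sum to one. We may therefore multiply by these sums until each product has exactly $k$ factors of each kind. Such a product is a monomial

$$
\prod_{v,c}p_v(c)^{\phi_p(vc)}\ \prod_{v\text{ nonterminal},\,c}q_v(c)^{\phi_q(vc)}, \tag{6}
$$

where $\phi_p(u)$ and $\phi_q(u)$ count the paths through $u$. Both counts equal $k$ at the root. Both satisfy $\phi(v)=\sum_c\phi(vc)$ wherever the paths continue.

Distinct monomials (6) are linearly independent. To see this, order the kernels so that parents precede children. Once the exponents of the earlier kernels are fixed, the total degree in the next kernel is fixed. Distinct monomials of equal total degree are linearly independent on an open simplex. A vanishing linear combination therefore splits, one kernel at a time, into vanishing single terms.

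Let $\mathcal S$ be the set of monomials (6) that occur with nonzero coefficient in at least one $F_l$.

**Step 2: bounds on the exponents.** For an internal node $v$, let $b(v)$ be the number of internal nodes of the same type as $v$ that lie at or below $v$. For any node $u$, let $e(u)$ be the sum of $b$ over those children of $u$ that are internal. Then

$$
b(v)=1+\sum_ce(vc).
$$

We claim that every monomial in $\mathcal S$ satisfies

$$
\phi_p(v)\ge b(v)\ \text{ at all $W$-nodes},\qquad
\phi_q(v)\ge b(v)\ \text{ at all nonroot $M$-nodes}. \tag{7}
$$

We use induction from the bottom of the tree. Let $v$ be a $W$-node. The argument for a nonroot $M$-node is the same with $q$ in place of $p$.

The induction hypothesis gives $\phi_p(vc)\ge e(vc)$ for every $c$. This is trivial when $vc$ has no internal children, which covers the base cases. Hence $\phi_p(v)\ge b(v)-1$. If equality holds, then

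$$
\phi_p(vc)=e(vc)\quad\text{for every }c. \tag{8}
$$

Suppose that equality holds for some monomial in $\mathcal S$. Write $v=wc^*$. The parent $w$ is an $M$-node, so $p_w$ is idle. Set

$$
p_w(c^*)=\zeta,\qquad p_w(c)=(1-\zeta)\xi(c)\quad(c\ne c^*),
$$

where $\xi$ is a positive probability vector on the other children. After division by $\zeta^{b(v)-1}$, only the monomials attaining equality survive as $\zeta\downarrow0$. By (8), they all have the same exponents in $p_v$. Therefore

$$
\lim_{\zeta\downarrow0}\zeta^{1-b(v)}F_l=\Big(\prod_cp_v(c)^{e(vc)}\Big)\tilde F_l, \tag{9}
$$

where $\tilde F_l$ is a polynomial in $\xi$ and the kernels other than $p_w$ and $p_v$.

The surviving monomials remain distinct and linearly independent. Indeed, the argument of Step 1 applies with $\xi$ in place of $p_w$, because the degree in $\xi$ is $\phi_p(w)-b(v)+1$, which is fixed by the earlier exponents. So some $\tilde F_l$ is nonzero. We also have $\sum_l\tilde F_l\equiv0$.

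Choose $\varepsilon\in(0,\frac12)$ with $|t_l|\le\frac12-\varepsilon$ for all $l$. Fix a point of $\Omega_v$, and fix any values of $\xi$ and the other idle kernels. For each $l$, Lemma 1 provides a positive $p_v$ with $\theta=t_l$. Since $p_w$ is idle, this equality holds for every $\zeta$. Thus $F_l\ge0$ for every $\zeta$, and (9) gives $\tilde F_l\ge0$.

The choice of $p_v$ depends on $l$, but $\tilde F_l$ does not depend on $p_v$. Hence all the $\tilde F_l$ are nonnegative at the same point. They sum to zero, so they all vanish there. Such points form a nonempty open set, so every $\tilde F_l$ is the zero polynomial. This contradiction proves (7).

**Step 3: the root.** Denote the root by $\varnothing$. For each of its children $c$, (7) gives $\phi_p(c)\ge b(c)$ and $\phi_q(c)\ge e(c)$. Hence $F_l=\Pi\tilde F_l$ for some polynomials $\tilde F_l$, where

$$
\Pi=\prod_cp_\varnothing(c)^{b(c)}\,q_\varnothing(c)^{e(c)} .
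$$

Here $\sum_cb(c)$ counts all $W$-nodes and $\sum_ce(c)$ counts all nonroot $M$-nodes. So $\Pi$ has degree $D-1$.

Each patient's likelihood is affine in $(p_\varnothing,q_\varnothing)$. Thus $F_l$ has total degree at most $k\le D-1$ in these variables. It follows that $\tilde F_l$ does not depend on them.

Since $\Pi>0$, Lemma 1 at the root shows that all the $\tilde F_l$ are nonnegative on a common nonempty open set. They sum to zero, so they vanish on that set and hence identically. ∎

For the proofs below, let $\Lambda(\kappa)$ be the probability vector of $k$ independent records, and let $\mathcal E$ be the linear span of all the $\Lambda(\kappa)$. We identify $\mathcal P_k$ with the dual space of $\mathcal E$ through $\langle F,\Lambda(\kappa)\rangle=F(\kappa)$.

### B: Proofs

**Proof of Theorem 1.** Condition on $Z$. By (3), $V_j(h)=Q_j(h,0)+\psi_j(h)^+$. Substituting this repeatedly into (2) shows that $Q_i(h,a)$ is the mean of $Y_i^\psi$ under the following process: start from $(h,a)$, set all later treatments to zero, and use the transitions in (2).

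The event $J_{i,h}=1$ is an intersection of events that each concern one patient. The patients therefore remain independent given this event. Being in position constrains only the variables preceding the value to be read. So the values supplied at different nodes are independent, and each has the distribution that (2) prescribes at its node. Hence $T^a$ has the distribution of the process above.

This also holds for $T^0$ when $i=1$. A patient in position at an $M$-node has received only zero treatments, so that patient's next mediator and outcome have the required joint distribution. Dependence between $T^0$ and $T^1$ does not affect their means. This proves (4).

Positivity gives $\mathbb E J_{i,h}>0$, and $Y_i^\psi$ involves only later blips. Thus (4) determines $\psi_K,\dots,\psi_1$ in turn.

For estimation, work backwards over $i$. Let $\hat\psi_i(h)$ be the average of $Y_i^{\hat\psi}(T^1)-Y_i^{\hat\psi}(T^0)$ over the $N$ blocks with $J_{i,h}=1$, clipped to $[-1,1]$. Set it to zero if $N=0$.

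Given all the values of $Z$ and $J_{i,h}$, the terms computed with the true $\psi$ are independent, have mean $\psi_i(h)$, and are bounded by $K$ in absolute value. Replacing $\psi$ by $\hat\psi$ changes each term by at most $2\sum_{j>i}\|\hat\psi_j-\psi_j\|_\infty$. Hence

$$
\mathbb E|\hat\psi_i(h)-\psi_i(h)|\le K\,\mathbb E(N\vee1)^{-1/2}+2\sum_{j>i}\mathbb E\|\hat\psi_j-\psi_j\|_\infty .
$$

Each patient is in position with probability at least $\delta^{3K}$. So $N$ stochastically dominates a $\mathrm{Binomial}(B,\delta^{3KD})$ variable, and

$$
\mathbb E(N\vee1)^{-1/2}\le\Big(\mathbb E\frac2{N+1}\Big)^{1/2}\le\Big(\frac2{B\delta^{3KD}}\Big)^{1/2}.
$$

Summing over the finitely many histories and inducting backwards gives the bound. ∎

**Proof of Theorem 2.** Put $I=[-\frac12+\varepsilon,\frac12-\varepsilon]$. Fix a norm on $\mathcal P_k$, and define

$$
\mathcal T=\{F\in\mathcal P_k:\ \|F\|=1,\ F\ge0\text{ on }S_t\text{ for some }t\in I\}.
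$$

This set contains a positive constant function. It is also compact. To check that it is closed, suppose that $F_l\to F$, that $F_l\ge0$ on $S_{t_l}$, and, after passing to a subsequence, that $t_l\to t$. For $\kappa\in S_t$, (5) gives $\tau_{t_l-t}\kappa\in S_{t_l}$ for large $l$. Taking limits gives $F(\kappa)\ge0$.

By Lemma 2, the convex hull of $\mathcal T$ does not contain zero. This hull is compact, so there is $\lambda\in\mathcal E$ with $\langle F,\lambda\rangle>0$ for every $F\in\mathcal T$.

Fix $t\in I$. We claim that $\lambda$ lies in the convex cone generated by $\Lambda(S_t)$. Otherwise, separation in finite dimensions gives a nonzero $F$ that is nonnegative on this cone and has $\langle F,\lambda\rangle\le0$. Then $F/\|F\|\in\mathcal T$, a contradiction.

Thus, for every $t\in I$, the same nonzero vector $\lambda$ is a finite nonnegative combination of vectors $\Lambda(\kappa)$ with $\kappa\in S_t$. The coefficients sum to the total mass of $\lambda$. Dividing by this mass gives a block distribution with property 1.

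For property 2, consider all relabelings of the values of $M_1,W_1,\dots,M_K,Y$, applied simultaneously to every patient. A relabeling maps $S_t$ onto $S_t$, or onto $S_{-t}$ if it exchanges the values of $Y$. Since $I$ is symmetric, it preserves property 1. Averaging also preserves property 1, so we may average over all relabelings. They act transitively on treatment-free records, and treatments are fair coins. Each patient's record is then uniform. ∎

**Proof of Theorem 3.** Put $\nu=\min\{n,\ n^D/d^{D-1}\}$. The stated rate is of order $\min\{1,\nu^{-1/2}\}$. Below, $c$ and $C$ denote positive constants depending only on $K,r,s,\delta$.

*Upper bound.* Both losses are bounded, so assume $\nu\ge1$. Draw a $\mathrm{Poisson}(n/2)$ number of patients, and return zero if this number exceeds $n$. This happens with probability at most $2/n$, so it suffices to analyze the Poisson sample.

The stratum sizes $N_z$ are then independent Poisson variables, with means $\mu_z$ summing to $n/2$. Split each stratum into blocks in order of arrival. This gives $B=\sum_z\lfloor N_z/D\rfloor$ blocks.

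For $N\sim\mathrm{Poisson}(\mu)$,

$$
\mathbb E\lfloor N/D\rfloor\ge c\min(\mu,\mu^D),\qquad
\operatorname{Var}\lfloor N/D\rfloor\le C\min(\mu,\mu^D).
$$

For $\mu\le1$, these follow from $\Pr(N=D)\ge e^{-1}\mu^D/D!$ and $\mathbb E[N^2\mathbb I\{N\ge D\}]\le C\mu^D$. For $\mu>1$, they follow from $\Pr(N\ge D)\ge c$ and $|\lfloor N/D\rfloor-N/D|\le1$.

Either the means exceeding one sum to at least $n/4$, or the remaining means do. In the second case, their $D$th powers sum to at least $(n/4)^D/d^{D-1}$, by convexity. In both cases $\mathbb EB\ge c\nu$ and $\operatorname{Var}B\le C\,\mathbb EB$.

Chebyshev's inequality now gives $\Pr(B<\mathbb EB/2)\le C/\nu$. Applying Theorem 1 conditionally on the baseline values yields $\mathbb E\|\hat\psi-\psi\|_\infty\le C\nu^{-1/2}$.

Use the policy $\mathbb I\{\hat\psi_i(H_i)>0\}$. By telescoping, its regret is the expected sum of $V_i(H_i)-Q_i(H_i,A_i)$ along its path-specific trajectory. A nonzero term equals $|\psi_i(H_i)|$ and arises only from a sign error. The regret is therefore at most $K\|\hat\psi-\psi\|_\infty$.

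*Lower bound.* Take $k=D-1$ in Appendix A. Let $\kappa^\circ$ consist of uniform kernels, so that $\theta(\kappa^\circ)=0$. Let $\mathcal N$ be the open set on which all kernel entries exceed $\delta$. It contains $\kappa^\circ$.

We first show that $\Lambda(S_0\cap\mathcal N)$ spans $\mathcal E$. Suppose that $F\in\mathcal P_k$ vanishes on $S_0\cap\mathcal N$. By (5), the polynomial $\kappa\mapsto F(\tau_{-\theta(\kappa)}\kappa)$ vanishes near $\kappa^\circ$, and hence everywhere. So $F$ vanishes on all of $S_0$. Lemma 2, applied to $F$ and $-F$, gives $F\equiv0$.

Choose $\kappa_1,\dots,\kappa_L\in S_0\cap\mathcal N$ such that the vectors $\Lambda(\kappa_l)$ form a basis of $\mathcal E$. For some $t_0>0$ and all $|t|\le t_0$, the points $\tau_t\kappa_l$ lie in $\mathcal N$ and the vectors $\Lambda(\tau_t\kappa_l)$ still form a basis. Hence there are smooth functions $\omega_l(t)$, with $\omega_l(0)=1/L$, such that

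$$
\sum_l\omega_l(t)\Lambda(\tau_t\kappa_l)=\frac1L\sum_l\Lambda(\kappa_l). \tag{10}
$$

Comparing total masses gives $\sum_l\omega_l(t)=1$. After shrinking $t_0$, we also have $\omega_l(t)\ge1/(2L)$.

Define a prior on $\mathcal M(d,\delta)$ as follows. Let $Z$ be uniform. Independently for each stratum, choose the kernels $\tau_t\kappa_l$ with probability $\omega_l(t)$. Every resulting model has $\psi=(t,0,\dots,0)$. Let $\mathbb P_t$ be the distribution of the data under this prior.

Given the baseline values, the strata are independent. By (10), a stratum with fewer than $D$ patients has the same distribution under $t$ and $-t$. Consider a stratum with $j\ge D$ patients. Revealing its index $l$ can only increase the Kullback–Leibler divergence. The index contributes at most $Ct^2$, and so does each patient, because the relevant probabilities are bounded below and change by $O(t)$. This stratum therefore contributes at most $Cjt^2$. Summing over strata,

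$$
\begin{aligned}
\mathrm{KL}(\mathbb P_t\|\mathbb P_{-t})
&\le Ct^2\,n\Pr\{\mathrm{Binomial}(n-1,1/d)\ge D-1\}\\
&\le Ct^2\,n\min\{1,(n/d)^{D-1}\}=Ct^2\nu .
\end{aligned}
$$

Take $t=c\min\{1,\nu^{-1/2}\}$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/2$. The two expected estimation errors then sum to at least $t$, because $|\hat\psi_1-t|+|\hat\psi_1+t|\ge2t$.

For regret, let $\hat\pi$ be the fraction of strata in which the learned policy treats at stage one. Its regret is $t(1-\hat\pi)$ when $\psi_1=t$, and $t\hat\pi$ when $\psi_1=-t$. The two expectations sum to at least $t/2$. ∎

The last proof uses symmetrization [4] and two lists of different lengths with equal power sums. A related device appears in lower bounds for support size estimation [9].

**Lemma 3.** *Let $k\ge1$ and $L\ge3$ be integers, and put $R=2k+L$ and $\eta=1/(4k^2L)$. There are $x_1,\dots,x_R\in[\eta,1]$ and signs $\sigma_j\in\{-1,1\}$ such that*

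$$
\sum_j\sigma_j=L,\qquad\sum_j\sigma_jx_j^a=0\quad(a=1,\dots,k).
$$

*Proof.* Norms are supremum norms on $[0,1]$. Markov's inequality [12] states that $\|u'\|\le2k^2\|u\|$ for every polynomial $u$ of degree at most $k$. By the mean value theorem, the operator $(\Delta u)(x)=\{u(x)-u(0)\}/x$ therefore has norm at most $2k^2$ on these polynomials.

Let $f$ be the monic multiple of the Chebyshev polynomial $T_k(2x-1)$, and put $g=(1-\eta\Delta)^Lf$. Then $g$ is monic of degree $k$, and

$$
\|g-f\|\le\{(1+2k^2\eta)^L-1\}\|f\|\le(e^{1/2}-1)\|f\|<\tfrac23\|f\|.
$$

The polynomial $f$ alternates between $\pm\|f\|$ at $k+1$ points, including both endpoints. So $f$ and $g$ each have $k$ roots in $(0,1)$. Each has absolute value at least $\|f\|/3$ at zero, and derivative bounded by $10k^2\|f\|/3$. All these roots are therefore at least $1/(10k^2)\ge\eta$.

Write $u^*(y)=y^ku(1/y)$. Since $(\Delta u)^*\equiv y\,u^*\pmod{y^{k+1}}$, we have

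$$
\prod_{g(x)=0}(1-xy)\equiv(1-\eta y)^L\prod_{f(x)=0}(1-xy)\pmod{y^{k+1}}.
$$

Take formal logarithms. The roots of $g$ have the same first $k$ power sums as the list consisting of the roots of $f$ and $L$ copies of $\eta$. Give the roots of $g$ the sign $-1$, and give the other list the sign $+1$. ∎

**Proof of Theorem 4.** Let $R=2^b$ be the least power of two with $R\ge8k/\varepsilon$. Apply Lemma 3 with $L=R-2k$.

The hypothesis gives $\log(16k/\varepsilon)\le\beta^2K$. Since $R\le16k/\varepsilon$ and $\beta\le1/4$, we have $b\le K/4$. Thus $\ell=K-b\ge3K/4$.

*Construction.* Treatments and intermediate outcomes are fair coins, and among them only $A_1$ affects anything. The first $b$ mediators are fair coins and encode an index in $\{1,\dots,R\}$. Let $Z$ be a uniformly random permutation of this set, and let $j$ be the image of the patient's index under $Z$.

Write $\mathbf m$ for the remaining $\ell$ mediators. Let $u_+$ and $u_-$ be the distributions of $\ell$ independent Bernoulli variables with means $\frac12+\beta$ and $\frac12-\beta$.

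If $A_1=0$, draw $\mathbf m$ from $u_+$ and let $Y$ be a fair coin. If $A_1=1$, draw $\mathbf m$ from $x_ju_++(1-x_j)u_-$, and let $Y=1$ with probability

$$
\tfrac12\pm\beta\sigma_j\alpha_j(\mathbf m),\qquad\text{where }\ 
\alpha_j=\frac{x_ju_+}{x_ju_++(1-x_j)u_-}.
$$

The choice of sign distinguishes the two models.

Under the mixture, each mediator's conditional mean given its past is a convex combination of $\frac12-\beta$ and $\frac12+\beta$. Also $0\le\alpha_j\le1$. So all conditional probabilities lie in the stated range.

*The blips.* The later blips vanish. In every stratum, the first-stage blip is $\pm t$, where

$$
t=\frac\beta R\sum_j\sigma_j\,\mathbb E_{u_+}\alpha_j .
$$

Thus (3) holds. We have $1-\alpha_j\le\min\{1,u_-/(\eta u_+)\}\le\{u_-/(\eta u_+)\}^{1/2}$, and therefore

$$
\mathbb E_{u_+}(1-\alpha_j)\le\eta^{-1/2}(1-4\beta^2)^{\ell/2}
\le\frac{8k^{3/2}}{\varepsilon^{1/2}}\,e^{-3\beta^2K/2}\le\frac\varepsilon8 .
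$$

Since $L/R\ge1-\varepsilon/4$, it follows that $t\ge\beta(L/R-\varepsilon/8)\ge(1-\varepsilon)\beta$.

*Equality of the block distributions.* Put $y_j=\pm\sigma_jx_j$. Given $Z$, the probability of any one record has the form $c_0+c_1x_j+c_2y_j$, because the denominator of $\alpha_j$ cancels against the mediator probability. The coefficients depend on the record, but not on $Z$ or the sign.

The probability of a block, averaged over $Z$, is thus a polynomial of degree at most $k$ in the pairs $(x_j,y_j)$, and it is invariant under permutations of these pairs. It is a linear combination of sums of monomials over distinct indices. Inclusion–exclusion over coincidences among the indices expresses each such sum as a polynomial in the power sums

$$
\sum_jx_j^ay_j^{a'},\qquad1\le a+a'\le k .
$$

If $a'$ is even, this power sum does not depend on the sign. If $a'$ is odd, it equals $\pm\sum_j\sigma_jx_j^{a+a'}$, which is zero by Lemma 3. Hence the two block distributions are equal. ∎
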